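# Minimax Ranked Set Sampling for the Area under the ROC Curve

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how accurately the area under the ROC curve (AUC) of a continuous test can be estimated by ranked set sampling (RSS). For a group with $N$ measured subjects, set size $m$, and ranking error at most $\tau$ on the percentile scale, let $h=\tau+m^{-1/2}+N^{-1}$. Up to universal constants, the group contributes $h/N$ to the minimax mean squared error when the ranks are fixed in advance, and $h^2/N$ when they are chosen sequentially. An unbiased Mann–Whitney statistic from a two-stage design attains the second rate without knowledge of $\tau$. No design with the same numbers of recruited and measured subjects has a better rate. This yields set sizes for the two groups that minimize the cost up to a constant factor.

Under perfect ranking we also find sharp constants. When the groups share $N$ and $m$, with $m\to\infty$ and $m^3=o(N)$, the minimax risk of sequential RSS is asymptotic to $\pi^3/(64mN)$. The largest large-sample efficiency over simple random sampling that can be guaranteed for all pairs of distributions is asymptotic to $12m/(\pi\log m)$.

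## 1 Introduction

The accuracy of a continuous diagnostic test is commonly summarized by the area under its receiver operating characteristic curve (AUC). Write $X\sim F$ and $Y\sim G$ for the test results of a non-diseased and a diseased subject. The AUC equals $\delta=P(X<Y)=\int F\,dG$ [1]. Under simple random sampling (SRS) with $N$ subjects per group, the Mann–Whitney (MW) statistic estimates $\delta$ with worst-case variance $1/(4N)$ [2].

Ranked set sampling (RSS) [3] recruits subjects in sets, ranks each set by an inexpensive concomitant, and measures one subject per set. In balanced RSS (BRSS) all ranks are measured equally often. For a mean, its efficiency over SRS lies between $1$ and $(m+1)/2$, where $m$ is the set size [4]. The MW statistic under RSS is studied in [5, 6].

Moon, Wang and Lim [7] construct empirical likelihood intervals for the AUC from ranked set samples. Their simulations indicate that an unbalanced allocation helps when the AUC is near one. They leave two questions open. One is whether the nonparametric maximum likelihood estimator (NPMLE) of Kvam and Samaniego [8] would be more efficient. The other is how to choose the set sizes when recruitment costs differ between the groups. Both belong to a more basic question: over all designs and all estimators, how much can ranking do for the AUC?

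Three lines of work bear on it. First, Huang [9] and Dümbgen and Zamanzade [10] analyze estimators of one distribution function for a fixed set size and a given allocation. Second, optimal allocations are known for quantiles and proportions [11, 12], and optimal set sizes have been studied for a mean [13, 14]. Moon and Ahn [15] implement data-based allocation for means and proportions, while the allocation in their AUC example is chosen by hand. Lastly, Novak [16] shows that $N$ exact evaluations integrate a monotone function with root mean squared error of order $N^{-3/2}$ if the random nodes are adaptive, and only $N^{-1}$ otherwise. His idea of sampling more where the function increases is the starting point of our first design. In RSS, however, the percentile of a measured subject is unobserved, its error has an unknown law, and both distributions are unknown.

This paper gives a minimax answer, which to our knowledge is the first for the AUC under RSS.

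- Theorem 1 gives the order of the minimax risk uniformly in the sample sizes, set sizes and ranking errors. No fixed allocation and no estimator, including the NPMLE, improves on the worst-case order of the MW statistic under BRSS. A second stage does improve on it when the sets are large and the ranking is accurate.
- Theorem 2 gives the exact constant for perfect ranking, when the set sizes grow and the sample sizes grow faster than their cubes. For equal groups, measuring one subject per set then has only $\pi^3/16\approx1.94$ times the minimax risk of measuring every subject.
- Theorem 3 shows that, under perfect ranking, an efficiency of order $m/\log m$ can be guaranteed for every pair of distributions, and finds the best constant. The MW statistic under BRSS guarantees no gain at all.

Section 2 presents the designs and the theorems. Section 3 derives the set sizes, and Section 4 discusses the results. All proofs are in the Appendix.

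## 2 Methods

### 2.1 Ranked Set Sampling

Subjects are independent. Each non-diseased subject carries a test result $X$ and a concomitant $C_X$, both with continuous distribution functions. Let $U=F(X)$, and let $V$ be the percentile of $C_X$. We say that the *ranking error* is at most $\tau_x\in[0,1]$ if

$$
E\big(|U-V|^5\mid V\big)\le\tau_x^5\quad\text{almost surely}.
$$

Thus $\tau_x=0$ means perfect ranking and $\tau_x=1$ imposes no restriction. For a bivariate normal pair with correlation $\rho\ge0$, one can take $\tau_x$ of order $\sqrt{1-\rho^2}$. Define $\tau_y$ in the same way. Let $\mathcal P$ contain all pairs of joint laws with ranking errors at most $\tau_x$ and $\tau_y$.

We measure at most $n_x\ge4$ non-diseased and $n_y\ge4$ diseased subjects, with set sizes $m$ and $n$. We consider three nested classes of designs, each of which may be randomized.

1. A *fixed RSS design* measures one subject from each set and chooses all ranks in advance. The data are the ranks and the measured values.
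2. A *sequential RSS design* is the same, except that each rank may depend on all earlier data from both groups.
3. A *general design* recruits $mn_x$ and $nn_y$ subjects, observes all their concomitant values, and selects the subjects to be measured sequentially by any rule.

Let $R_{FIX}\ge R_{SEQ}\ge R_{ALL}$ be the values of $\inf\sup_{\mathcal P}E(\widehat\delta-\delta)^2$ for these classes, where the infimum runs over designs and estimators. The letters $c$ and $C$ denote positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$.

To allow any relation between set size and sample size, we sample from *cells*. A draw from cell $i$ out of $K$ is obtained by choosing $p$ uniformly in $((i-1)/K,i/K]$ and measuring the subject with judged rank $\lceil mp\rceil$ in a new set. Let $F_i$ be the distribution function of this draw. A subject with a uniformly chosen rank is a random subject, so

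$$
K^{-1}\sum_{i=1}^KF_i=F. \tag{1}
$$

If $m$ divides $K$, one draw from each cell is a BRSS sample.

Suppose that we take $k_i\ge1$ draws $X_{ij}$ from each of $K$ non-diseased cells and $l_r\ge1$ draws $Y_{rs}$ from each of $L$ diseased cells. The weighted MW statistic is

$$
\widehat\delta_{MW}=\sum_{i=1}^K\sum_{r=1}^L\frac1{KLk_il_r}\sum_{j=1}^{k_i}\sum_{s=1}^{l_r}1\{X_{ij}<Y_{rs}\}. \tag{2}
$$

### 2.2 Two-Stage Method for AUC with Imperfect Ranking

Let $K=\lfloor n_x/4\rfloor$ and $L=\lfloor n_y/4\rfloor$. The first stage takes two draws $X_i',X_i''$ from each non-diseased cell and two draws $Y_r',Y_r''$ from each diseased cell. For a threshold $t$, define

$$
z(t)=\#\{i:X_i'\le t\},\qquad d(t)=1+\#\{i:\text{exactly one of }X_i',X_i''\text{ is }\le t\}.
$$

The count $z(t)$ locates $t$ among the cells, and $d(t)$ estimates how many cells straddle it. Put

$$
q_i(t)=\frac{d(t)^{1/2}}{5\{d(t)+|i-z(t)|\}^{3/2}},\qquad
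k_i=1+\Big\lfloor\frac KL\sum_{r=1}^Lq_i(Y_r')\Big\rfloor, \tag{3}
$$

and define $l_r$ by exchanging the groups. The second stage takes $k_i$ and $l_r$ new draws, from which (2) is computed.

Comparison with an integral gives $\sum_iq_i(t)\le1$. Hence $\sum_ik_i\le2K$, and the two stages stay within the sample sizes. The rule uses neither $\tau_x$ nor $\tau_y$.

**Theorem 1.** *Let $m,n\ge1$, $n_x,n_y\ge4$ and $\tau_x,\tau_y\in[0,1]$. Put*

$$
h_x=\tau_x+\frac1{\sqrt m}+\frac1{n_x},\qquad h_y=\tau_y+\frac1{\sqrt n}+\frac1{n_y}.
$$

*Then*

$$
R_{FIX}\asymp\frac{h_x}{n_x}+\frac{h_y}{n_y},\qquad
R_{SEQ}\asymp R_{ALL}\asymp\frac{h_x^2}{n_x}+\frac{h_y^2}{n_y}.
$$

*The statistic (2) attains the first rate with $K=n_x$, $L=n_y$ and one draw per cell. It attains the second with the two-stage design (3). In both cases it is unbiased, whatever the ranking error.*

For example, suppose that $M$ subjects per group are recruited and ranked perfectly. Measuring about $M^{1/3}$ of them in two stages gives worst-case risk of order $1/M$, as does measuring all of them. A fixed design has risk at least $c\sqrt m/M$, so it must measure a constant fraction of the subjects to reach that order.

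### 2.3 Two-Stage Method for AUC with Perfect Ranking

Now let $\tau_x=\tau_y=0$. A non-diseased measurement of rank $r$ has distribution function $B_r(F)$, where $B_r$ is the Beta$(r,m+1-r)$ distribution function, with density $\beta_r$. For given $p$, the value $\beta_r(p)$ is largest at

$$
r(p)=\min\{m,\lfloor mp\rfloor+1\}.
$$

Fix $0<\eta<1/4$, and assume $m,n\ge3$, $\eta n_x\ge m+1$ and $\eta n_y\ge n+1$. The first stage takes one draw from each of $K=\lceil\eta n_x\rceil$ and $L=\lceil\eta n_y\rceil$ cells. Let $\widetilde F$ and $\widetilde G$ be the empirical distribution functions of these draws, and put

$$
\omega_r=\int_{\{t:\,r(\widetilde F(t))=r\}}\frac{d\widetilde G(t)}{2\beta_r(\widetilde F(t))},\qquad
\omega=\sum_{r=2}^{m-1}\omega_r .
$$

The second stage measures ranks $1$ and $m$ each $K$ times. It measures every other rank $r$ exactly $1+\lfloor(1-4\eta)n_x\omega_r/\omega\rfloor$ times, with $0/0=0$. The total for both stages is at most $n_x$.

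Let $\widehat F_{[r]}$ be the second-stage empirical distribution function of rank $r$. Linearizing $B_r^{-1}$ gives

$$
F^*(t)=p+\frac{\widehat F_{[r]}(t)-B_r(p)}{\beta_r(p)},\qquad p=\widetilde F(t),\quad r=r(p).
$$

Treat the diseased group in the same way to obtain $G^*$. The one-step estimator of the AUC is

$$
\widehat\delta_{OS}=\int F^*d\widetilde G+\int(1-G^*)\,d\widetilde F-\int\widetilde F\,d\widetilde G. \tag{4}
$$

For $a,b\ge0$, define

$$
\Lambda(a,b)=\frac14\max_{0\le\lambda\le1}\Big(\int_0^{\pi/2}\sqrt{\lambda a\sin^2\theta+(1-\lambda)b\cos^2\theta}\;d\theta\Big)^2 .
$$

**Theorem 2.** *Assume perfect ranking, and let $m,n\to\infty$ with $m^3/n_x\to0$ and $n^3/n_y\to0$. Then*

$$
R_{SEQ}\sim\frac\pi2\,\Lambda\Big(\frac1{mn_x},\frac1{nn_y}\Big).
$$

*In particular, $R_{SEQ}\sim\pi^3/(64M)$ when $mn_x=nn_y=M$. The estimator (4) attains this risk asymptotically, up to a factor that tends to one as $\eta\to0$.*

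The minimax risk says little about tests with AUC near one, because their variance is small under SRS already. We therefore also compare RSS with SRS at each pair of distributions. Let $m=n$ and $n_x=n_y=N$. Under SRS, $N$ times the variance of the MW statistic tends to

$$
v(F,G)=\operatorname{Var}G(X)+\operatorname{Var}F(Y).
$$

A sequence of designs and estimators with set size $m$ *guarantees efficiency* $\mathcal E$ if

$$
\limsup_{N\to\infty}\ \sup_{F,G}\ \big\{N\,E(\widehat\delta-\delta)^2-v(F,G)/\mathcal E\big\}\le0 .
$$

**Theorem 3.** *Assume perfect ranking. Let $\mathcal E_m$ be the supremum of the efficiencies guaranteed by sequential RSS designs. Then*

$$
\mathcal E_m\sim\frac{12\,m}{\pi\log m}\qquad(m\to\infty),
$$

*and (4) attains this value asymptotically, up to a factor that tends to one as $\eta\to0$. Fixed RSS designs guarantee at most $C\sqrt m$. The MW statistic under BRSS guarantees no efficiency above $1$.*

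## 3 Optimal Set Sizes

In group $g\in\{x,y\}$, let a measurement cost $\kappa_g>0$, and let recruiting and ranking one subject cost $\gamma_g>0$. The total cost is

$$
n_x(\kappa_x+m\gamma_x)+n_y(\kappa_y+n\gamma_y).
$$

**Corollary 1.** *Let $0<\varepsilon\le1$. Over general designs, the least cost of achieving worst-case mean squared error at most $\varepsilon^2$ is, up to universal constants,*

$$
\varepsilon^{-2}\sum_g\big\{\gamma_g+\kappa_g(\tau_g^2+\varepsilon^{4/3})\big\}.
$$

*The design (3) attains this order with*

$$
m=\big\lceil(\gamma_x/\kappa_x+\tau_x^2+\varepsilon^{4/3})^{-1}\big\rceil,\qquad
n=\big\lceil(\gamma_y/\kappa_y+\tau_y^2+\varepsilon^{4/3})^{-1}\big\rceil .
$$

*Over fixed RSS designs, the least cost has order*

$$
\varepsilon^{-2}\sum_g\big\{\gamma_g+\sqrt{\gamma_g\kappa_g}+\kappa_g(\tau_g+\varepsilon)\big\},
$$

*and is attained by the same set sizes with $\varepsilon^{4/3}$ replaced by $\varepsilon^2$.*

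Each set size is thus limited by the cost ratio, the ranking error or the target accuracy, whichever binds first. It does not involve the costs of the other group.

## 4 Discussion

The results separate the value of a better estimator from that of a better design. In the worst case, changing the estimator or the fixed allocation gains at most a constant factor over BRSS with the MW statistic. A second stage replaces $h_x$ and $h_y$ by their squares. Further stages, or the numerical values of all concomitants, give no further gain in order.

The pairs that force the logarithm in Theorem 3 have AUC tending to one, after reversing the direction of the test. This is the regime in which Moon, Wang and Lim [7] found unbalanced allocation most useful.

There are limitations. The constants in Theorem 1 are not optimized, so it does not show that (3) beats BRSS for set sizes such as two or four. Theorems 2 and 3 concern perfect ranking and large sets, and (4) can be biased when the ranking is imperfect. Given bounds on the ranking errors, Theorem 1 and Chebyshev's inequality give finite-sample confidence intervals. An empirical likelihood calibration for the two-stage designs remains to be developed.

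## Appendix: Proof of Theorems

**Lemma 1.** *Let $h=\tau_x+m^{-1/2}+K^{-1}$ and $w_i(t)=F_i(t)\{1-F_i(t)\}$. For every $t$,*

$$
\sum_iw_i(t)\le CKh,\qquad\sum_iw_i(t)\,|i-KF(t)|^3\le C(Kh)^4 .
$$

*Proof.* Let $(U,V)$ belong to a draw from cell $i$, and let $r$ be its rank. Selection depends only on the concomitants and on independent randomization, so $\|U-V\|_5\le\tau_x$. The Dvoretzky–Kiefer–Wolfowitz inequality for the $m$ concomitants gives $\|V-r/m\|_5\le Cm^{-1/2}$. Also $|r/m-i/K|\le1/m+1/K$. Hence $\|U-i/K\|_5\le Ch$.

Apply Markov's inequality to $F_i(t)$ if $i>KF(t)$, and to $1-F_i(t)$ otherwise. This gives

$$
w_i(t)\le\min\big\{1,\ (CKh)^5/|i-KF(t)|^5\big\}.
$$

Both bounds follow by summation, since $Kh\ge1$. ∎

In the next lemma and in the upper bounds of Theorem 1, $h_x$ and $h_y$ are defined with $K$ and $L$ in place of $n_x$ and $n_y$. For the designs of Theorem 1 this changes only constants.

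**Lemma 2.** *Fix the counts in (2). Let $\widehat F,\widehat G$ be the empirical distribution functions with weights $1/(Kk_i)$ and $1/(Ll_r)$, and let $\xi=\int(\widehat F-F)\,d(\widehat G-G)$. Then $\widehat\delta_{MW}$ is unbiased, and*

$$
\operatorname{Var}\widehat\delta_{MW}=\sum_i\frac{\sigma_i^2}{K^2k_i}+\sum_r\frac{\operatorname{Var}F(Y_{r1})}{L^2l_r}+E\xi^2,
$$

*where $\sigma_i^2=\operatorname{Var}G(X_{i1})\le(\int\sqrt{w_i}\,dG)^2$ and $E\xi^2\le Ch_x/(KL)$. Moreover,*

$$
\frac{h_x}{KL}\le\frac{h_x^2}K+\frac{h_y^2}L. \tag{5}
$$

*Proof.* We have

$$
\widehat\delta_{MW}-\delta=\int(\widehat F-F)\,dG+\int F\,d(\widehat G-G)+\xi .
$$

By (1) and independence, the three terms are centered and uncorrelated. The bound on $\sigma_i$ is Minkowski's inequality applied to $1-G(X)=\int1\{X\le t\}\,dG(t)$.

Given the non-diseased sample, the variance of $\xi$ is at most $L^{-1}\int(\widehat F-F)^2dG$, by (1) for $G$. Lemma 1 gives $E\{\widehat F(t)-F(t)\}^2\le Ch_x/K$, which bounds $E\xi^2$.

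If $1/L\le h_x$, the left side of (5) is at most $h_x^2/K$. Otherwise $1/K\le h_x<1/L$, and it is at most $L^{-3}\le h_y^2/L$. ∎

**Proof of Theorem 1.** *Upper bounds.* With one draw per cell, Lemmas 1 and 2 give $\sum_i\sigma_i^2\le\int\sum_iw_i\,dG\le CKh_x$. The same holds for the diseased group. Since $h_x,h_y\le3$, this and (5) prove the bound for fixed designs.

For the two-stage design we use an elementary inequality. If $S=\sum_rZ_r$ with independent $Z_r\in[0,1]$, then

$$
ES\cdot E\frac1{1+S}\le\sum_rE\frac{Z_r}{1+S-Z_r}\le1 . \tag{6}
$$

Lemma 2 applies conditionally on the first stage, so the estimator is unbiased. By symmetry and (5), it remains to bound $E\sum_i\sigma_i^2/(K^2k_i)$.

Condition first on the non-diseased part of the first stage, and put $g_i=\min(L,Kq_i)$. The variables $Z_r=g_i(Y_r')/L$ are then independent and lie in $[0,1]$. Their sum $S$ has mean $\int g_i\,dG$, and $k_i\ge(1+S)/2$. By (6), the conditional mean of $1/k_i$ is at most $2/\int g_i\,dG$. By the Cauchy–Schwarz inequality, $\sigma_i^2\le\int g_i\,dG\int(w_i/g_i)\,dG$. Therefore

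$$
E\sum_i\frac{\sigma_i^2}{k_i}\le2\int\sum_iw_i(t)\Big\{\frac1L+\frac1KE\frac1{q_i(t)}\Big\}\,dG(t). \tag{7}
$$

Fix $t$, omit it from the notation, and put $\mu=\sum_iw_i$. We may assume $\mu>0$. Then $Ez=KF$, $\operatorname{Var}z=\mu$ and $Ed=1+2\mu$. By (6) and Jensen's inequality, $Ed^{-1/2}\le(2\mu)^{-1/2}$. Since $d\ge1$,

$$
1/q_i\le C\big\{d+|z-KF|^{3/2}+d^{-1/2}|i-KF|^{3/2}\big\}.
$$

The Cauchy–Schwarz inequality and Lemma 1 now give

$$
\sum_iw_iE\frac1{q_i}\le C\Big\{\mu(1+2\mu)+\mu^{7/4}+\Big(\sum_iw_i|i-KF|^3\Big)^{1/2}\Big\}\le C(Kh_x)^2 .
$$

Thus (7), divided by $K^2$, is at most $C\{h_x/(KL)+h_x^2/K\}$. The upper bound follows from (5).

*Lower bounds.* We use the van Trees inequality [17] with a product of squared-cosine priors. Let one or two parameters $\theta_j$ range over intervals of half-widths $\epsilon_j$, with a likelihood that is smooth in the parameters and has fixed support. Suppose that the scores are uncorrelated with variances at most $I_j$. Suppose also that $\partial\delta/\partial\theta_j$ has constant sign and absolute value at least $D_j$. Then every estimator satisfies

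$$
\sup_\theta E_\theta(\widehat\delta-\delta)^2\ge\sum_j\frac{D_j^2}{I_j+\pi^2/\epsilon_j^2}. \tag{8}
$$

In a sequential design, the score is a sum of martingale differences. Its variance is therefore the expected sum of the conditional informations of the observations.

By symmetry, it suffices to obtain each term for the non-diseased group separately. The diseased group has a known law and perfect ranking. In (a)–(d), $Y$ is uniform on $(0,1)$. Let $Q_\theta$ be the mixture of the uniform laws on $(-1,0)$ and $(1,2)$ with weights $\theta$ and $1-\theta$, where $\theta\in[1/4,3/4]$. Its information is at most $16/3$.

For an integer $J$, call $((j-1)/J,j/J]$ block $j$. In a fixed design, the law of the percentiles $V$ of the measured subjects does not depend on the model. Hence some block contains at most $n_x/J$ of them in expectation. We call such a block *light*.

(a) Let $C_X=X\sim Q_\theta$, so that $\delta=\theta$. Any design has information at most $16mn_x/3$. Hence $R_{ALL}\ge c/(mn_x)$.

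(b) Let $\tau_x>0$, $J=\lceil1/\tau_x\rceil$ and $C_X=V$. Put $X=V-2$ below block $j$ and $X=V+2$ above it. Inside the block, draw $X$ from $Q_\theta$ independently of $V$. Then $|U-V|\le1/J\le\tau_x$ and $\delta=(j-1+\theta)/J$. Only measurements in block $j$ carry information, so (8) gives $R_{ALL}\ge c\tau_x^2/n_x$.

For a fixed design, choose a light block. The risk is then at least $cJ^{-2}/(1+n_x/J)$. This is at least $c\tau_x/n_x$ when $\tau_x\ge1/n_x$.

The next two constructions are those familiar from monotone integration [16].

(c) Let $J=2n_x$ and $C_X=V$. On block $j$, put $X=\{V+(j-1+b_j)/J\}/2$, where the $b_j$ are independent fair bits. The ranking is perfect, and $\delta=1-EX$ equals a constant minus $\sum_jb_j/(2J^2)$. Given the data of any design, at least $n_x$ bits are unobserved and remain independent and fair. The posterior variance gives $R_{ALL}\ge n_x/(16J^4)=1/(256n_x^3)$.

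(d) For a fixed design, let $J=2n_x$ and choose a light block. Put $C_X=V$, with $X=V-1$ for $V\le a$ and $X=V+1$ otherwise, where $a$ is either endpoint of the block. The two values of $\delta=a$ differ by $1/J$. With probability at least $1/2$, no subject in the block is measured and the two data sets coincide. Hence $R_{FIX}\ge c/n_x^2$.

(e) For a fixed design, suppose that $J=\lceil\sqrt m\rceil\le n_x$. Divide $[1/4,3/4]$ into $J$ equal intervals $T_j$. Let $H(u)$ be the distance from $u$ to the complement of $T_j$. Let $C_X=X$ have distribution function $u+\theta H(u)$ on $[0,1]$, with $|\theta|\le1/2$, and let $Y$ be uniform on $T_j$. Then $d\delta/d\theta=1/(8J)$.

For a measurement $X$ of rank $r$, the variable $W=X+\theta H(X)$ has density $\beta_r$, and the score is

$$
\frac{H'(X)}{1+\theta H'(X)}+H(X)\,\frac{r-1-(m-1)W}{W(1-W)} .
$$

The score vanishes unless $W\in T_j$. So the information is at most

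$$
C\,E\Big[1\{W\in T_j\}\big(1+J^{-2}\{r-1-(m-1)W\}^2\big)\Big].
$$

These bounds do not depend on $\theta$. They sum over $j$ to at most $C$, because $E\{r-1-(m-1)W\}^2\le2m$. For some $j$, the total information is therefore at most $Cn_x/J$, and (8) gives $R_{FIX}\ge c/(n_x\sqrt m)$.

Parts (a)–(c) give the lower bound for $R_{ALL}$. Parts (b), (d) and (e) give the one for $R_{FIX}$, since (d) dominates the missing term when $\tau_x<1/n_x$ or $\sqrt m>n_x$. ∎

**Proof of Corollary 1.** We treat the non-diseased group. By Theorem 1, risk at most $\varepsilon^2$ requires $mn_x\ge c\varepsilon^{-2}$ and $n_x\ge c\varepsilon^{-2}(\tau_x^2+\varepsilon^{4/3})$. This gives the first lower bound.

The stated $m$ satisfies

$$
\frac{\tau_x^2+\varepsilon^{4/3}}3\le\frac1m\le\frac{\gamma_x}{\kappa_x}+\tau_x^2+\varepsilon^{4/3}.
$$

Hence $n_x=\lceil C\varepsilon^{-2}/m\rceil$ has the required risk and cost.

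A fixed design requires $n_x\ge c\varepsilon^{-2}(\tau_x+\varepsilon+m^{-1/2})$. Also $(\kappa_x+m\gamma_x)m^{-1/2}\ge\max(\gamma_x,\sqrt{\gamma_x\kappa_x})$, which gives the second lower bound. The stated $m$ now satisfies $(\tau_x^2+\varepsilon^2)/3\le1/m\le\gamma_x/\kappa_x+\tau_x^2+\varepsilon^2$ and $m\le1+\kappa_x/\gamma_x$. So $n_x=\lceil C\varepsilon^{-2}m^{-1/2}\rceil$ attains the bound. ∎

From now on the ranking is perfect. We write $s(u)=\sqrt{u(1-u)}$, and $C_\eta$ denotes a constant that depends only on $\eta$.

**Lemma 3.** *Under the conditions of Section 2.3, $\widehat\delta_{OS}-\delta=S+S'$, where*

$$
ES'^2\le C_\eta\big(m^2/n_x^2+n^2/n_y^2\big).
$$

*Given the first stage, $S$ is centered with variance $\Gamma_x+\Gamma_y$, and*

$$
n_x\Gamma_x\le\frac{\omega^2}{1-4\eta}+C_\eta\min\Big\{\frac1{m^2},\ \frac{\operatorname{Var}\widetilde G(X)}m\Big\}, \tag{9}
$$

$$
\omega\le\int_{\{1/m\le\widetilde F\le1-1/m\}}\Big\{(1+\eta)\sqrt{\frac\pi{2m}}\,s(\widetilde F)+\frac{C_\eta}m\Big\}\,d\widetilde G. \tag{10}
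$$

*In (9), $X\sim F$ and $\widetilde G$ is held fixed. The symmetric bounds hold for $\Gamma_y$.*

*Proof.* The number $\beta_{r(p)}(p)/m$ is the largest atom of the Binomial$(m-1,p)$ law. The local limit theorem when $ms(p)^2$ is large, and Chebyshev's inequality otherwise, give

$$
\frac1{2\beta_{r(p)}(p)}\le(1+\eta)\sqrt{\frac\pi{2m}}\,s(p)+\frac{C_\eta}m . \tag{11}
$$

This proves (10).

From (4),

$$
\widehat\delta_{OS}-\delta=\int(F^*-F)\,d\widetilde G-\int(G^*-G)\,d\widetilde F-\int(\widetilde F-F)\,d(\widetilde G-G).
$$

By Lemma 2, the last term has second moment at most $C/(KL)\le C_\eta(n_x^{-2}+n_y^{-2})$. With $p=\widetilde F(t)$ and $r=r(p)$, we have

$$
F^*-F=\frac{\widehat F_{[r]}-B_r(F)}{\beta_r(p)}+\frac{B_r(F)-B_r(p)-\beta_r(p)(F-p)}{\beta_r(p)} .
$$

By (11) and $|\beta_r'|\le m^2$, the second fraction is at most $C_\eta m^{3/2}(\widetilde F-F)^2$ in absolute value. With $\mu=\sum_iw_i(t)$, Lemma 1 and $K\ge m$ give

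$$
E\{\widetilde F(t)-F(t)\}^4\le\frac{\mu+3\mu^2}{K^4}\le\frac C{mK^2}.
$$

Since $\widetilde G$ is independent of $\widetilde F$, the integral of the second fraction has second moment at most $C_\eta m^2/n_x^2$. Let $S'$ collect this remainder, its diseased counterpart and the last term above.

The non-diseased part of $S$ is the sum over $r$ of the centered second-stage means of

$$
\psi_r(x)=\int_{\{t:\,r(\widetilde F(t))=r\}}\frac{1\{x\le t\}}{\beta_r(\widetilde F(t))}\,d\widetilde G(t).
$$

Since $0\le\psi_r\le2\omega_r$, its variance is at most $\omega_r^2$. The ranks $1<r<m$ therefore contribute at most $\omega^2/\{(1-4\eta)n_x\}$.

For $r\in\{1,m\}$, we have $\beta_r(\widetilde F)\ge m/e$ on the domain of integration. Hence $\omega_r\le e/(2m)$, and

$$
|\psi_r(x)-\psi_r(x')|\le\frac em\,|\widetilde G(x-)-\widetilde G(x'-)| .
$$

Because $\beta_r\le m$, the variance of $\psi_r$ under rank $r$ is at most $m$ times its variance under $F$. It is thus at most $e^2\operatorname{Var}\widetilde G(X)/m$. These two ranks are each measured $K\ge\eta n_x$ times, which proves (9). ∎

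For a Lipschitz function $H$ with compact support in $(0,1)$, consider the path $F_\theta=F+\theta H(F)$. By integration by parts, a measurement of rank $r$ has information

$$
I_r(H)=\int\Big(H'+H\frac{\beta_r'}{\beta_r}\Big)^2\beta_r\,du
=\int\Big[H'^2+H^2\Big\{\frac{r-1}{u^2}+\frac{m-r}{(1-u)^2}\Big\}\Big]\beta_r\,du \tag{12}
$$

at $\theta=0$. We call $H$ *admissible* if $H\ge0$, $|H'|\le1$ and $\max_rI_r(H)\le1+\eta$.

**Lemma 4.** *Let $m^2/n_x\to0$ and $n^2/n_y\to0$, where the set sizes may be fixed. Let $H_x$ and $H_y$ be admissible for set sizes $m$ and $n$. For any sequential RSS design and estimator, the maximum risk over a uniform neighborhood of $(F,G)$ with radius tending to zero is at least*

$$
\frac{1-o(1)}{1+\eta}\Big[\frac1{n_x}\Big\{\int H_x(F)\,dG\Big\}^2+\frac1{n_y}\Big\{\int H_y(G)\,dF\Big\}^2\Big].
$$

*Proof.* Use the paths $F+\theta_1H_x(F)$ and $G+\theta_2H_y(G)$, with

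$$
|\theta_1|\le\epsilon_1=(m^2n_x)^{-1/4},\qquad|\theta_2|\le\epsilon_2=(n^2n_y)^{-1/4}.
$$

The neighborhood has radius $\max(\epsilon_1,\epsilon_2)$.

Write $H=H_x$ and $\theta=\theta_1$. The information at $\theta$ is $I_r(H_\theta)$, where $H_\theta(w)=H(u)$ for $w=u+\theta H(u)$. The ratios $w/u$, $(1-w)/(1-u)$ and $dw/du$ all lie in $[1-|\theta|,1+|\theta|]$. By (12) and $m\epsilon_1\to0$,

$$
I_r(H_\theta)\le(1+|\theta|)^m(1-|\theta|)^{-2}I_r(H)\le\{1+o(1)\}(1+\eta).
$$

The total information for $\theta_1$ is at most $n_x$ times this bound, and $\epsilon_1^{-2}=o(n_x)$. Further,

$$
\frac{\partial\delta}{\partial\theta_1}=\int H_x(F)\{1+\theta_2H_y'(G)\}\,dG\ge(1-\epsilon_2)\int H_x(F)\,dG .
$$

The symmetric statements hold for $\theta_2$ and $-\partial\delta/\partial\theta_2$. The two scores are uncorrelated, because each step of the design increments only one of the two martingales. Now apply (8). ∎

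The next lemma builds a perturbation that is large at many percentiles and is still hard to detect with any rank.

**Lemma 5.** *Let $T_m\subset(0,1)$ be finite sets, and put $\rho_t=s(t)/\sqrt m$. Suppose that the distance from $t$ to the other points of $T_m\cup\{0,1\}$, divided by $\rho_t$, tends to infinity uniformly in $t\in T_m$. Then for all large $m$ there is an admissible $H$ with*

$$
H(t)\ge(1-\eta)\sqrt{\frac\pi{2m}}\,s(t)\qquad(t\in T_m).
$$

*Proof.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The Mills ratio is

$$
\Psi(x)=\frac{1-\Phi(x)}{\varphi(x)}=\int_0^\infty e^{-xy-y^2/2}\,dy .
$$

Both $\Psi$ and $-\Psi'$ are positive and decreasing, with $\Psi(0)=\sqrt{\pi/2}$ and $\Psi'(0)=-1$. Since $(\varphi\Psi')'=\varphi\Psi$, integration by parts gives $\int_0^\infty(\Psi'^2+\Psi^2)\varphi=1/2$.

Put $g(x)=\{\Psi(|x|)-\Psi(x_0)\}_+$, with $x_0$ so large that $g(0)\ge(1-\eta)\sqrt{\pi/2}$. The function $f=g'^2+g^2$ is bounded, even and nonincreasing in $|x|$. Its level sets are centered intervals, so

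$$
\int f(x-a)\varphi(x)\,dx\le\int f\varphi\le1\qquad\text{for every }a. \tag{13}
$$

Define $H(u)=\sum_{t\in T_m}\rho_t\,g((u-t)/\rho_t)$. For large $m$, these bumps have disjoint supports inside $(0,1)$, and $|H'|\le1$. On the bump at $t$, the ratios $u/t$ and $(1-u)/(1-t)$ tend to one uniformly. The bracket in (12) therefore equals $g'^2+\{1+o(1)\}g^2Q(u)$ there, where

$$
Q(u)=\frac{(r-1)(1-u)}{mu}+\frac{(m-r)u}{m(1-u)} .
$$

It suffices to show that $\limsup I_r(H)\le1$ for every sequence $r=r_m$. Let $W$ have density $\beta_r$. By passing to subsequences and using symmetry, we need consider only two cases.

First, let $r$ be bounded. Then $mW$ is tight, while $mu\to\infty$ uniformly on the support of $H$. So $W$ lies in this support with probability tending to zero. On the support, $Q(u)\le o(1)+u/(1-u)$, and $E\{W/(1-W)\}=r/(m-r)\to0$. Thus $I_r(H)\to0$.

Second, let $r\to\infty$ and $m-r\to\infty$, and put $p=r/m$. Then $(W-p)/\rho_p$ converges in law to $N(0,1)$, and $Q(W)\to1$ in probability. Since $Q\ge0$ and $EQ(W)=(m+1)/m$, the latter convergence also holds in $L^1$. Hence

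$$
I_r(H)=E\sum_tf\big((W-t)/\rho_t\big)+o(1).
$$

Fix $D>0$. If the bump at $t$ meets the window $p\pm D\rho_p$, then $\rho_t/\rho_p\to1$ and $(t-p)/\rho_p$ is bounded. By the separation assumption, at most one bump meets the window for large $m$. Since $f$ is continuous almost everywhere, (13) gives

$$
\limsup I_r(H)\le1+2\{1-\Phi(D)\}\sup f .
$$

Let $D\to\infty$. ∎

We will also use the following observation. Suppose that two distributions have finite, disjoint supports. Spreading their atoms over short disjoint intervals gives a continuous pair with the same laws of $F(Y)$ and $G(X)$. The inequalities in Lemmas 6 and 7 therefore apply to $(\widetilde F,\widetilde G)$ as well.

**Lemma 6.** *Let $A_x=\int s(F)\,dG$ and $A_y=\int s(G)\,dF$. For $a,b\ge0$, the supremum of $aA_x^2+bA_y^2$ over continuous pairs is $\Lambda(a,b)$. It is unchanged if $F(Y)$ and $G(X)$ are required to take finitely many values.*

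*Proof.* Fubini's theorem and $\int_0^1s'=0$ give $A_y=\int s'(G)(\tfrac12-F)\,dG$. Also $s(F)^2+(\tfrac12-F)^2=\tfrac14$. For $a_1,a_2>0$, the Cauchy–Schwarz inequality therefore yields

$$
a_1A_x+a_2A_y\le\frac12\int_0^1\sqrt{a_1^2+a_2^2s'(u)^2}\,du
=\frac12\int_0^{\pi/2}\sqrt{a_1^2\sin^2\theta+a_2^2\cos^2\theta}\,d\theta .
$$

The last step substitutes $u=(1-\cos\theta)/2$. Equality holds for the two scaled $t_2$ distributions

$$
F(x)=\frac12+\frac x{2\sqrt{a_1^2+x^2}},\qquad G(x)=\frac12+\frac x{2\sqrt{a_2^2+x^2}},
$$

because $(s(F),\tfrac12-F)$ is then a positive multiple of $(a_1,a_2s'(G))=(a_1,-x)$. By continuity, the formula for the supremum extends to $a_1,a_2\ge0$. The first claim now follows from

$$
aA_x^2+bA_y^2=\max_{0\le\lambda\le1}\big\{\sqrt{\lambda a}\,A_x+\sqrt{(1-\lambda)b}\,A_y\big\}^2 .
$$

For the second claim, replace $F$ and $G$ by the empirical distributions of large independent samples. Their values of $A_x$ and $A_y$ converge almost surely to the original ones. Then spread the atoms. ∎

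**Proof of Theorem 2.** Put $a=1/(mn_x)$ and $b=1/(nn_y)$. Note that $\Lambda(a,b)\ge(a+b)/8$.

In Lemma 3, the growth conditions give $ES'^2=o(a+b)$. Combine (9) and (10) with Lemma 6 for $(\widetilde F,\widetilde G)$. Uniformly over the first-stage data and over $(F,G)$,

$$
\Gamma_x+\Gamma_y\le\frac{(1+\eta)^2}{1-4\eta}\,\frac\pi2\,\Lambda(a,b)+o(a+b).
$$

Since $\eta$ is arbitrary, this proves the upper bound.

For the lower bound, it suffices to treat subsequences along which $a/(a+b)$ converges. The function $\Lambda$ is continuous and homogeneous of degree one. By Lemma 6, there is a single pair $(F,G)$, with $F(Y)$ and $G(X)$ finitely valued, such that eventually

$$
aA_x^2+bA_y^2\ge(1-\eta)\Lambda(a,b).
$$

Apply Lemma 5 to the values of $F(Y)$ in $(0,1)$, and with set size $n$ to those of $G(X)$. Lemma 4 then gives

$$
R_{SEQ}\ge\{1-o(1)\}\frac{(1-\eta)^3}{1+\eta}\,\frac\pi2\,\Lambda(a,b).
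$$

Let $\eta\to0$.

If $a=b$, the integral in the definition of $\Lambda$ is concave in $\lambda$ and symmetric about $1/2$. Hence $\Lambda(a,a)=\pi^2a/32$, which gives the constant $\pi^3/64$. ∎

**Lemma 7.** *Let $m\ge3$, $W=F(Y)$, $\sigma^2=\operatorname{Var}G(X)$ and $v=v(F,G)$. Let $\mathcal A$ be the event $1/m\le W\le1-1/m$. Then*

$$
P(\mathcal A)\le2\sigma\sqrt m,\qquad E\{s(W)1_{\mathcal A}\}\le\sigma\sqrt{\frac{\log m}6}+C\sqrt v .
$$

*Proof.* Let $S(u)=P(W>u)$. Almost surely, $1-G(X)=S(U)$, where $U=F(X)$ is uniform. Writing $\|S\|$ for the norm in $L^2(0,1)$, we have

$$
\delta=\int_0^1S=EW,\qquad\sigma^2=\|S\|^2-\delta^2,\qquad v=\|S\|^2+EW^2-2\delta^2 .
$$

The values of $S$ on $(0,1/m)$ exceed those on $(1-1/m,1)$ by at least $P(\mathcal A)$. On one of these intervals, $|S-\delta|\ge P(\mathcal A)/2$. This proves the first bound.

For the second, reversing the direction of the test allows us to assume $\delta\le1/2$. Let $a=\inf\{u\ge0:S(u)\le u\}$, so that $S\ge a$ on $[0,a)$ and $S(a)\le a$. If $a=0$, then $W=0$ and there is nothing to prove.

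Suppose that $a>1/8$. Either $\operatorname{Var}W>1/256$, or Chebyshev's inequality gives $S\le1/16$ on $[3/4,1]$, while $S\ge1/8$ on $[0,1/8]$. In both cases $v\ge c$, and the bound holds because $s\le1/2$.

Now suppose that $0<a\le1/8$. By the Cauchy–Schwarz inequality,

$$
\delta=\int_0^aS+E(W-a)_+\le\sqrt a\,\big(\|S\|+\sqrt{EW^2}\big).
$$

Hence $\delta^2\le2a(v+2\delta^2)$. It follows that

$$
\delta^2\le4av,\qquad\|S\|^2+EW^2\le2v,\qquad a^3\le\|S\|^2\le2v .
$$

Put $u_0=\max(1/m,a^3)$. Since $s(W)\le\sqrt W$,

$$
E\{s(W)1_{\mathcal A}\}\le E\big(\sqrt W\,1\{W>a\}\big)+\sqrt{u_0}\,P(W\ge1/m)+\int_{u_0}^a\frac{S(u)}{2\sqrt u}\,du,
$$

where the integral is omitted if $u_0\ge a$.

By Hölder's inequality, the first term is at most $(EW^2)^{1/4}a^{3/4}\le\sqrt{2v}$. The second is at most $\|S\|\le\sqrt{2v}$ for either value of $u_0$. The third is at most

$$
\tfrac12\|S\|\sqrt{\log(a/u_0)}\le\tfrac12(\sigma+\delta)\sqrt{\log(a/u_0)} .
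$$

Here $a/u_0=\min(ma,a^{-2})\le m^{2/3}$. The part containing $\sigma$ is therefore at most $\sigma\sqrt{(\log m)/6}$. The part containing $\delta$ is at most $\sqrt{2av\log(1/a)}\le C\sqrt v$. ∎

**Proof of Theorem 3.** *Attainability.* Fix $m$ and $\eta$, and let $N\to\infty$. In Lemma 3, $NES'^2\to0$ uniformly in $(F,G)$.

The pointwise variances of $\widetilde F$ and $\widetilde G$ are at most $1/K$. By monotonicity, their uniform distances from $F$ and $G$ tend to zero in mean, uniformly in $(F,G)$. The integrals $\int G^j\,dF$ and $\int F^j\,dG$, $j=1,2$, are Lipschitz for the uniform distance. Hence $v(\widetilde F,\widetilde G)\to v(F,G)$ and $\operatorname{Var}\widetilde G(X)\to\operatorname{Var}G(X)$ in mean, again uniformly.

Apply Lemma 7 for $(\widetilde F,\widetilde G)$ in (10). With $\widetilde\sigma$ denoting the value of $\sigma$ for this pair,

$$
\sqrt m\,\omega\le(1+\eta)\,\widetilde\sigma\sqrt{\frac{\pi\log m}{12}}+C_\eta\sqrt{v(\widetilde F,\widetilde G)} .
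$$

The symmetric bound holds for the diseased group, and the two values of $\widetilde\sigma^2$ sum to $v(\widetilde F,\widetilde G)$. By (9),

$$
NE(\widehat\delta_{OS}-\delta)^2\le\frac{v(F,G)}m\Big\{\frac{(1+\eta)^2}{1-4\eta}\,\frac{\pi\log m}{12}+C_\eta\sqrt{\log m}\Big\}+o(1)
$$

uniformly in $(F,G)$. Letting $m\to\infty$ and then $\eta\to0$ gives $\liminf\mathcal E_m(\log m)/m\ge12/\pi$.

*Optimality.* Fix $\nu>1$. Put $t_0=(\log m)/m$ and $t_j=t_0\nu^{2j}$. Let $J$ be the largest index with $t_J\le m^{-1/3}$, so that $J\sim(\log m)/(3\log\nu)$.

Choose a continuous $F$ with flat stretches at the levels $t_0,\dots,t_J$. Place a continuous $G$ on these stretches so that $W=F(Y)$ satisfies $P(W\ge t_j)=\nu^{-j}$ for $0\le j\le J$. With $S(u)=P(W>u)$,

$$
\|S\|^2=t_0\{1+J(1-\nu^{-2})\},\qquad
EW^2\le t_0^2\sum_{j=0}^J\nu^{3j}=O\big(t_0^{1/2}t_J^{3/2}\big)=O(t_0),
$$

and

$$
Es(W)\ge\{1-o(1)\}\sqrt{t_0}\,J(1-\nu^{-1}).
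$$

Since $v(F,G)\le\|S\|^2+EW^2$, we obtain

$$
\frac{\{Es(W)\}^2}{v(F,G)}\ge\{1-o(1)\}\frac{\nu-1}{3(\nu+1)\log\nu}\,\log m . \tag{14}
$$

The points $t_j$ satisfy the assumption of Lemma 5, because $mt_0\to\infty$. For each large fixed $m$, apply Lemma 4 with the resulting $H_x$ and with $H_y=0$, and let $N\to\infty$. By the continuity of $v$, every guaranteed efficiency $\mathcal E$ satisfies

$$
\frac{v(F,G)}{\mathcal E}\ge\frac{(1-\eta)^2}{1+\eta}\,\frac\pi{2m}\,\{Es(W)\}^2 .
$$

The coefficient of $\log m$ in (14) tends to $1/6$ as $\nu\downarrow1$. Letting $m\to\infty$, and then $\nu\downarrow1$ and $\eta\to0$, gives $\limsup\mathcal E_m(\log m)/m\le12/\pi$.

*Fixed designs.* Theorem 1 gives $NR_{FIX}\ge c/\sqrt m$, and $v\le1/2$. So a fixed design guarantees at most $C\sqrt m$.

Finally, place $G$ on a flat stretch of $F$ at level $t$. Then $v=t(1-t)$. Since $\sum_rB_r(t)=mt$, the MW statistic under BRSS satisfies

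$$
N\operatorname{Var}\widehat\delta_{MW}=\frac1m\sum_rB_r(t)\{1-B_r(t)\}\ge t-mt^2 .
$$

Letting $t\to0$ rules out every $\mathcal E>1$. ∎

## References

1. Bamber D. The area above the ordinal dominance graph and the area below the receiver operating characteristic graph. *J Math Psychol.* 1975;12:387–415.
2. van Dantzig D. On the consistency and the power of Wilcoxon's two sample test. *Indag Math.* 1951;13:1–8.
3. McIntyre GA. A method for unbiased selective sampling, using ranked sets. *Aust J Agric Res.* 1952;3:385–390.
4. Takahasi K, Wakimoto K. On unbiased estimates of the population mean based on the sample stratified by means of ordering. *Ann Inst Stat Math.* 1968;20:1–31.
5. Bohn LL, Wolfe DA. Nonparametric two-sample procedures for ranked-set samples data. *J Am Stat Assoc.* 1992;87:552–561.
6. Sengupta S, Mukhuti S. Unbiased estimation of P(X>Y) using ranked set sample data. *Statistics.* 2008;42:223–230.
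7. Moon C, Wang X, Lim J. Empirical likelihood inference for area under the ROC curve using ranked set samples. arXiv:2010.12185.
8. Kvam PH, Samaniego FJ. Nonparametric maximum likelihood estimation based on ranked set samples. *J Am Stat Assoc.* 1994;89:526–537.
9. Huang J. Asymptotic properties of the NPMLE of a distribution function based on ranked set samples. *Ann Stat.* 1997;25:1036–1049.
10. Dümbgen L, Zamanzade E. Inference on a distribution function from ranked set samples. *Ann Inst Stat Math.* 2020;72:157–185.
11. Chen Z. The optimal ranked-set sampling scheme for inference on population quantiles. *Stat Sin.* 2001;11:23–37.
12. Chen H, Stasny EA, Wolfe DA. Unbalanced ranked set sampling for estimating a population proportion. *Biometrics.* 2006;62:150–158.
13. Nahhas RW, Wolfe DA, Chen H. Ranked set sampling: cost and optimal set size. *Biometrics.* 2002;58:964–971.
14. Buchanan RA, Conquest LL, Courbois JY. A cost analysis of ranked set sampling to estimate a population mean. *Environmetrics.* 2005;16:235–256.
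15. Moon C, Ahn S. generalRSS: sampling and inference for balanced and unbalanced ranked set sampling in R. arXiv:2509.02039.
16. Novak E. Quadrature formulas for monotone functions. *Proc Am Math Soc.* 1992;115:59–68.
17. Gill RD, Levit BY. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli.* 1995;1:59–79.
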